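# The Price of a Single Sample-Path Budget in a Finite Communicating Markov Decision Process Is Constant, log log T, or √T

Claude

*Autonomous unpublished manuscript*

## Abstract

A utility that schedules power shutoffs pays for exceeding its budget in the season that actually occurs. Tractable planning models charge only for exceeding it on average. We determine the gap between the two optimal costs over $T$ periods in finite, time-homogeneous, communicating Markov decision processes with a linear overrun penalty. We consider three scenarios.

In the first, there is one budget. At every budget rate the gap is bounded, of order $\log\log T$, or of order $\sqrt T$, and we identify which case holds. We give a formula for the optimal cost and a simple policy. Both are accurate to an additive constant, uniformly in the horizon and the budget, unless three consumption rates tie at one price. In that exceptional case we bracket the coefficient of $\log\log T$.

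In the second, several budgets bind, the linear relaxation is nondegenerate, and consumption has nonsingular noise. The gap is then $\beta\log_2\ln T+O(1)$, where $\beta$ is the value of a traveling-salesman problem on the optimal recurrent classes. In the third, the noise is singular, and we construct nondegenerate instances whose gap is $\log^*T$ or any later level of the inverse Ackermann hierarchy. Lastly, we apply the first scenario to shutoffs and critical-peak pricing under hard budgets.

## 1. Introduction

Public safety power shutoffs (PSPSs) reduce wildfire risk, but their number is limited, and de-energizing and re-energizing the grid are expensive. Lesage-Landry et al. (2022) model their scheduling as a multiple secretary problem with Markov weather and switching costs. They argue that a penalized budget, a hard budget and a budget imposed in expectation have the same cost per day in the limit. This leaves open how far apart the total costs are. It also leaves open whether a budget can be managed nearly optimally without a dynamic program over the remaining days and the remaining budget.

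In classical resource allocation, the gap is bounded when the underlying linear program is nondegenerate, and it can be of order $\sqrt T$ otherwise. Switching costs create a third regime. Suppose that the best plan mixes two grid configurations, each with random consumption. Switching costs force the operator to hold each one for long stretches. A stretch of length $t$ misses its planned consumption by about $\sqrt t$. Correcting the miss takes a stretch of length $\sqrt t$ in the other configuration, which misses by $t^{1/4}$, and so on. We show that no policy avoids this cascade, and we compute its cost.

We work with finite, time-homogeneous, communicating Markov decision processes (MDPs) and a linear overrun penalty. We study the following three scenarios.

- **A. One budget** (Section 2.1). We assume neither nondegeneracy, nor uniqueness, nor a unichain structure. We expand the optimal cost into linear, Gaussian and doubly logarithmic terms. The remainder is bounded unless three consumption rates tie at one price. The trichotomy in the title holds without exception.
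- **B. Several binding budgets** (Section 2.2). Away from the kinks of the relaxation, the gap is $O(\log\log T)$. Under nondegeneracy and nonsingular noise we find the exact coefficient, which is NP-hard to compute.
- **C. Several budgets with singular noise** (Section 2.3). Infinitely many growth rates occur, even under nondegeneracy.

For time-homogeneous PSPS and critical-peak pricing (CPP) with irreducible weather, Scenario A gives a policy within a constant of the optimum at every hard budget.

**Related work.** Bounded regret is known for the multiple secretary problem (Arlotto and Gurvich 2019) and for network revenue management and pricing (Jasin and Kumar 2012, Bumpensanti and Wang 2020, Vera and Banerjee 2021, Vera et al. 2021). It extends to Markov-modulated arrivals (Li and Zhang 2026). These models have no persistent controlled state besides the budget, so they exclude switching costs. Ross and Varadarajan (1989) treat sample-path constraints in communicating MDPs at the level of long-run averages.

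The closest work is Chen (2026), which allows a controlled state and assumes a unique optimum of the linear program. When the optimal kernel is irreducible, it bounds the gap by $O(1)$ under nondegeneracy and by $O(\sqrt T)$ otherwise. Without irreducibility it reports a linear worst case, in a model whose states need not communicate. Our slowly growing terms arise when the states communicate but the optimal kernel is reducible.

Schedules with $\log\log T$ switches are familiar in learning (Cesa-Bianchi et al. 2013). Simchi-Levi and Xu (2019) connect bandits under switching budgets to Hamiltonian paths and cover times. Simchi-Levi et al. (2019) add knapsacks and, for known distributions, separate linear from $\tilde O(\sqrt T)$ loss. Repeated switching in those papers serves to learn. Our model is known, and our bounds hold instance by instance.

We use several existing ideas. The trigger time follows Reiman and Wang (2008), and stages that shrink by square roots appear in multistage sampling (Bartroff 2006). Step 1 of Lemma 4 is a variant of the martingale delocalization of Gurel-Gurevich et al. (2014). Minimizing variance among average-optimal policies goes back to Mandl (1971). Lemma 5 is a heat-equation comparison in the manner of Peng (2008). Yan et al. (2024) use a Gaussian correction for degenerate restless bandits.

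Section 2 states the results and Section 3 proves them. Section 4 treats PSPS and CPP, Section 5 gives examples, and Section 6 concludes.

## 2. Budget Scenarios

Consider an MDP with finitely many states and actions and a known kernel $P$. It is *communicating*: any state can be reached from any other under some policy. A state-action pair $\omega$ has cost $c(\omega)\in\mathbb R$ and consumption $d(\omega)\in\mathbb R^m$. Let $S_i$ and $\omega_i$ be the state and pair in period $i$, and let $D_n=\sum_{i\le n}d(\omega_i)$. For a function $w$ on states, $Pw(\omega)$ and $v_w(\omega)$ are the mean and variance of $w$ at the next state.

Given a budget $N\in\mathbb R^m$, a penalty $\gamma\in(0,\infty)^m$ and $S_1=s$, let
$$
V_T(s,N)=\min\ \mathbb E\Big[\sum_{i=1}^Tc(\omega_i)+\gamma\cdot(D_T-N)^+\Big].\tag{1}
$$
The minimum is over randomized, history-dependent policies. Let $\overline V_T(s,N)$ be the same minimum with the penalty replaced by $\gamma\cdot(\mathbb ED_T-N)^+$. The *price of the sample-path budget* is
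$$
\Delta_T(s,N)=V_T(s,N)-\overline V_T(s,N)\ge0.
$$
We write $L(T)=\log_2\ln T$ for $T\ge3$, and $Z$ is a standard normal variable. The constants $C,\delta>0$ and those in $O(\cdot)$ may change from line to line. They never depend on $T$, $N$, $s$ or the policy.

**Modes.** Let $\mathcal M$ be the polytope of stationary distributions on pairs, and write $\mu f$ for the mean of $f$ under $\mu$. Its vertices are the stationary laws of deterministic stationary rules on their recurrent classes (Puterman 1994). We call them *modes*. A mode has rate $\rho(\mu)=\mu d$ and asymptotic covariance $\Sigma(\mu)=\lim_n n^{-1}\operatorname{Cov}(D_n)$. To *run* a mode is to apply its rule on its class and, elsewhere, a deterministic stationary rule that reaches the class almost surely.

For a price $0\le\lambda\le\gamma$, let
$$
g(\lambda)=\min_{\mu\in\mathcal M}\mu(c+\lambda\cdot d),\qquad \ell_\lambda(T,N)=Tg(\lambda)-\lambda\cdot N,
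$$
and let $\mathcal M_\lambda$ be the set of minimizers. The linear relaxation has value $F_T(N)=\max_{0\le\lambda\le\gamma}\ell_\lambda(T,N)$.

**Components.** By linear programming duality with strict complementarity (Goldman and Tucker 1956), there is a function $h_\lambda$ on states such that the *reduced cost*
$$
r_\lambda=c+\lambda\cdot d-g(\lambda)+Ph_\lambda-h_\lambda\tag{2}
$$
is nonnegative and vanishes exactly on the pairs charged by some $\mu\in\mathcal M_\lambda$. We call these pairs *free*.

Some $\mu\in\mathcal M_\lambda$ charges every free pair. Because it is stationary, its states split into closed irreducible classes, which we call *components*. Free pairs never leave a component, and they connect all of its states. A stationary distribution is in $\mathcal M_\lambda$ if and only if it charges only free pairs. Let $B(\varrho)$ be the union of the components that contain a mode of $\mathcal M_\lambda$ with rate $\varrho$.

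**Tours.** Let $\mathcal B$ be a finite family of nonempty unions of components. A *tour* ends as soon as every set in $\mathcal B$ has been visited, counting the starting state. The next tour starts where the previous one ended. Let $\Gamma_k(s)$ be the least expected reduced cost of $k$ tours from $s$, among policies that complete them in finite expected time. The *tour cost* is
$$
\beta_\lambda(\mathcal B)=\lim_{k\to\infty}\Gamma_k(s)/k.
$$
The limit exists by Lemma 2. For two components, it is half the least expected reduced cost of a round trip.

### 2.1 Scenario A: One Budget

Let $m=1$. The function $g$ is concave and piecewise linear. Let $0=\lambda_0<\dots<\lambda_J=\gamma$ consist of the two endpoints and the kinks between them, and put $\Lambda_j=\lambda_j-\lambda_{j-1}$. The slope $\rho_j$ of $g$ on $(\lambda_{j-1},\lambda_j)$ is a *critical rate*. Among the modes optimal on this interval, choose one of least variance. Call it $\mu_j$, and let $\sigma_j^2=\Sigma(\mu_j)$.

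We call $\lambda_j$ *rigid* if the following three conditions hold:

- $0<j<J$;
- every mode of $\mathcal M_{\lambda_j}$ has positive variance;
- modes of $\mathcal M_{\lambda_j}$ in the same component have the same rate.

If $\lambda_j$ is not rigid, set $\beta_j^-=\beta_j^+=0$. If it is rigid, let $\varrho_1,\dots,\varrho_p$ be the distinct rates of its modes, so that $p\ge2$, and set
$$
\beta_j^+=\min_{a\ne b}\beta_{\lambda_j}\big(\{B(\varrho_a),B(\varrho_b)\}\big),\qquad
\beta_j^-=\beta_{\lambda_j}\Big(\Big\{\bigcup_{b\ne a}B(\varrho_b):1\le a\le p\Big\}\Big).
$$
Then $0<\beta_j^-\le\beta_j^+$, with equality if $p=2$. The case $p\ge3$ is exceptional. Three vertices of a polytope are never collinear, so for given $P$ and $d$ it requires $c$ to lie on one of finitely many hyperplanes.

For a vector $\beta=(\beta_0,\dots,\beta_J)$, define
$$
\mathcal G_T(N;\beta)=\max_{1\le j\le J}\mathbb E\max\big\{a_{j-1},\ a_j+\Lambda_j\sigma_j\sqrt T\,Z\big\},\qquad a_j=\ell_{\lambda_j}(T,N)+\beta_jL(T).\tag{3}
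$$

To describe the policy, we give each $\lambda_j$ a target rate $\tau_j$ and a finishing rule.

- Let $\tau_0=\max d$ and $\tau_J=\min d$. For these two indices, the finishing rule runs any mode of $\mathcal M_{\lambda_j}$.
- If $0<j<J$ and a mode of $\mathcal M_{\lambda_j}$ has zero variance, then $\tau_j$ is its rate and the finishing rule runs it.
- Otherwise, choose distinct rates $\varrho,\varrho'$ of modes of $\mathcal M_{\lambda_j}$ to minimize $\beta_{\lambda_j}(\{B(\varrho),B(\varrho')\})$. Let $\tau_j=(\varrho+\varrho')/2$. The finishing rule is the sweep policy of Lemma 3, which alternates between these two rates.

Let $t$ and $y$ denote the remaining time and budget. The *trigger policy* picks $j$ with $\tau_j\le N/T\le\tau_{j-1}$. It runs $\mu_j$ until $y\ge\tau_{j-1}t$ or $y\le\tau_jt$, and then applies the finishing rule of the target reached. If $N/T>\tau_0$ or $N/T<\tau_J$, it applies finishing rule $0$ or $J$, respectively, from the start.

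**Theorem 1.** *For every finite communicating MDP with one budget, there is a constant $C$ such that for all $T\ge3$, $N\in\mathbb R$ and $s$,*
$$
\mathcal G_T(N;\beta^-)-C\ \le\ V_T(s,N)\ \le\ \text{cost of the trigger policy}\ \le\ \mathcal G_T(N;\beta^+)+C.
$$
*In particular, if no rigid price has three or more rates, then (3) equals the optimal cost up to a constant, and the trigger policy is optimal up to a constant.*

**Corollary 1.** *Fix $\rho\in\mathbb R$ and let $N=\rho T$.*

*(i) If $\rho=\rho_j$ and $\sigma_j>0$, then*
$$
\Delta_T=\Lambda_j\sigma_j\sqrt{T/2\pi}+\tfrac12(\beta_{j-1}+\beta_j)L(T)+O(1).
$$

*(ii) If $\rho_{j+1}<\rho<\rho_j$ and $\lambda_j$ is rigid, then $\Delta_T=\beta_jL(T)+O(1)$.*

*(iii) In every other case, $\Delta_T=O(1)$.*

*Here $\beta=\beta^-=\beta^+$ when the two agree. Otherwise (i) and (ii) hold as lower bounds with $\beta^-$ and as upper bounds with $\beta^+$.*

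### 2.2 Scenario B: Several Binding Budgets

Let $m\ge1$, and fix a price with $0<\lambda<\gamma$ in every coordinate. Suppose that the convex hull of the rates of the modes of $\mathcal M_\lambda$ has nonempty interior. Let $\mathcal K$ be a compact subset of that interior. We call $\lambda$ *nondegenerate* if $\mathcal M_\lambda$ has exactly $m+1$ modes.

**Theorem 2.** *The following hold uniformly for $N/T\in\mathcal K$.*

*(a) $\Delta_T=O(\log\log T)$. If there is only one component, then $\Delta_T=O(1)$.*

*(b) Suppose that $\lambda$ is nondegenerate and that each mode of $\mathcal M_\lambda$ has nonsingular covariance. Let $\mathcal C$ be the family of components. Then*
$$
\Delta_T=\beta_\lambda(\mathcal C)\,L(T)+O(1),
$$
*and the sweep policy is optimal up to a constant. The coefficient is positive if and only if there are at least two components.*

*If $d\ge0$ and every state has an action with $d=0$, both parts remain true when (1) is also subject to the hard constraint $D_T\le N$.*

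### 2.3 Scenario C: Several Budgets with Singular Noise

Let $f^*(t)$ be the number of applications of $f$ needed to bring $t$ below a fixed large threshold. Put $f_1(t)=\ln\ln t$ and $f_{k+1}=f_k^*$. Then $f_2$ has the order of $\log^*$, $f_3$ has the order of $\log^{**}$, and so on through the inverse Ackermann hierarchy.

**Theorem 3.** *For every $k\ge1$, there are a finite communicating MDP with $2k$ budgets, a nondegenerate price, and a rate $\rho$ interior to the convex hull of its optimal rates, such that $\Delta_T(s,\rho T)=\Theta(f_k(T))$.*

Thus the noise assumption in Theorem 2(b) cannot be dropped, and the trichotomy does not extend to an arbitrary number of budgets.

## 3. Analysis of Policies

### 3.1 Problem Reformulation

For a function $w$ on states, let
$$
M_n[w]=\sum_{i\le n}\big(w(S_{i+1})-Pw(\omega_i)\big).
$$
Under every policy this is a martingale with bounded increments, and $\sum_{i\le n}(w-Pw)(\omega_i)=M_n[w]+O(1)$. We use two standard facts about a function $f$ on pairs (Puterman 1994).

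- *Poisson equation.* If a mode $\mu$ is run, there is a $w$ with $f-\mu f=w-Pw$ on every pair used. Whenever this identity holds on the support of $\mu$, the asymptotic variance of $\sum f(\omega_i)$ is $\mu v_w$.
- *Duality.* There is a $\psi$ with $f+P\psi-\psi\ge\min_{\mu\in\mathcal M}\mu f$ on all pairs.

By (2), every policy satisfies
$$
\sum_{i\le n}c(\omega_i)+\ell_\lambda(T-n,N-D_n)=\ell_\lambda(T,N)+\sum_{i\le n}r_\lambda(\omega_i)+M_n[h_\lambda]+O(1).\tag{4}
$$
Let $p_\lambda(z)=\gamma\cdot z^+-\lambda\cdot z\ge0$. If $0<\lambda<\gamma$, then $p_\lambda(z)\ge\delta|z|$. The *excess* of a trajectory is
$$
Y=\sum_{i\le T}r_\lambda(\omega_i)+p_\lambda(D_T-N),
$$
and we let $\mathcal E_\lambda(T,s,N)=\min\mathbb EY$.

**Lemma 1.** *For fixed $\lambda$, every policy has cost $\ell_\lambda(T,N)+\mathbb EY+O(1)$ in (1). Moreover, $\overline V_T(s,N)=F_T(N)+O(1)$.*

*Proof of Lemma 1.* The first claim follows from (4) with $n=T$. The same identity gives $\overline V_T\ge\ell_\lambda-C$. The maximum defining $F_T$ is always attained in a fixed finite set of prices, so $\overline V_T\ge F_T-C$.

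By the minimax theorem, $F_T(N)=\min_\mu\{T\mu c+\gamma\cdot(T\mu d-N)^+\}$. Write a minimizer as a mixture of modes, draw one mode at random, and run it. The Poisson equation gives $\overline V_T\le F_T+C$. ∎

**Lemma 2.** *We have $\Gamma_k(s)=k\beta_\lambda(\mathcal B)+O(1)$. The tour cost is zero if and only if the sets in $\mathcal B$ have a common state. Each $\Gamma_k(s)$ is attained by a policy whose tour durations have exponential tails, uniformly in $k$ and in the past.*

*Proof of Lemma 2.* Starting the count of tours earlier along a trajectory cannot delay their completion. Traveling first from $s$ to $s'$ therefore gives $\Gamma_k(s)\le\Gamma_k(s')+C$. Splitting at the end of tour $k$ then gives $\Gamma_{k+l}(s)=\Gamma_k(s)+\Gamma_l(s)+O(1)$. Fekete's lemma yields the first claim.

Tours from a common state have length zero. If there is no common state, no component meets all the sets. Every tour must then use a pair that is not free, so the tour cost is positive.

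Finally, minimizing the cost of one tour plus the terminal value $\Gamma_{k-1}$ is a stochastic shortest path problem. Its state consists of the current state and the sets already met. Add $\varepsilon>0$ to the cost of each step. With positive step costs, some deterministic stationary rule that terminates almost surely is optimal (Bertsekas and Tsitsiklis 1991). There are finitely many such rules, so one is optimal along a sequence $\varepsilon\to0$, and hence at $\varepsilon=0$. Their finite number also gives the uniform tail bound. ∎

### 3.2 Sweep Policy for Scenario B

We treat Scenario B first, because its two lemmas are also needed for Scenario A.

**Lemma 3.** *Fix $\lambda$ and $\eta>0$. Let $\varrho_1,\dots,\varrho_q$ be rates of modes of $\mathcal M_\lambda$ whose affine hull is $\mathbb R^m$, and let $\mathcal B=\{B(\varrho_i)\}_{i\le q}$. If $(T,N)=\sum_in_i(1,\varrho_i)$ with all $n_i\ge\eta T$, then*
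$$
\mathcal E_\lambda(T,s,N)\le\beta_\lambda(\mathcal B)L(T)+C.
$$

*Proof of Lemma 3.* We may assume that $\eta\le1/(3q)$. Call a position $(t,y)$ *balanced* if $(t,y)=\sum_in_i(1,\varrho_i)$ with all $n_i\ge\eta t$. Let $t_*$ be a large constant.

From a balanced position with $t\ge t_*$, put $u=\sqrt t\ln t$ and perform a *sweep*. A sweep is one tour of $\mathcal B$ with $q$ pauses. On first meeting $B(\varrho_i)$, pause the tour and do the following:

1. Move by free pairs to a mode of $\mathcal M_\lambda$ with rate $\varrho_i$ in the current component.
2. Run it for $\lfloor n_i-u\rfloor$ periods.
3. Return by free pairs to the state where the tour was paused.

Pauses have no reduced cost and do not change the law of the tours.

We analyze a sweep as though the horizon could not interrupt it. Fix a small $\varepsilon>0$. The sweep *succeeds* if it spends at most $\varepsilon u$ periods outside the $q$ runs, and each run consumes within $\varepsilon u$ of its length times its rate. The travel times have exponential tails. The Poisson equation and Azuma's inequality control the runs. Hence, given the past,
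$$
\Pr[\text{failure}]\le Ce^{-\delta\ln^2t}.
$$

After a success, the position is $(t',y')=u\sum_i(1,\varrho_i)+e$ with $|e|\le C(\varepsilon u+1)$. The vectors $(1,\varrho_i)$ span $\mathbb R^{1+m}$. For small $\varepsilon$ and large $t_*$, it follows that
$$
(t',y')=\sum_in_i'(1,\varrho_i),\qquad u/2\le n_i'\le3u/2.\tag{5}
$$
So the sweep ended within the horizon, and the new position is balanced.

The *sweep policy* repeats sweeps until one fails or $t<t_*$, and then acts arbitrarily. By (5),
$$
\ln t'\le\tfrac23\ln t,\qquad L(t')\le L(t)-1+C\frac{\ln\ln t}{\ln t}.
$$
The first inequality bounds the sum of the error terms in the second. There are therefore at most $k=\lceil L(T)+C\rceil$ sweeps. We take their tours from the policy attaining $\Gamma_k(s)$. Reduced costs are nonnegative, so the tours actually made contribute at most $\beta_\lambda(\mathcal B)L(T)+C$ in expectation.

If a sweep begun at $(t,y)$ fails, the excess from then on is at most $Ct$, because $|y|\le Ct$. The starting values of $t$ are distinct integers. Failures thus contribute at most $\sum_tCte^{-\delta\ln^2t}<\infty$. Stopping at a balanced position with $t<t_*$ contributes $O(1)$. ∎

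The next lemma shows that every policy must pay for these tours. It places no restriction on the budget.

**Lemma 4.** *Fix $0<\lambda<\gamma$ and a family $\mathcal B$. Suppose that for each $B\in\mathcal B$ there are $\alpha\in\mathbb R$ and $\theta\in\mathbb R^m$ such that every mode $\mu\in\mathcal M_\lambda$ outside $B$ satisfies*
$$
\alpha+\theta\cdot\rho(\mu)=0,\qquad\theta^\top\Sigma(\mu)\theta>0.
$$
*Then $\mathcal E_\lambda(T,s,N)\ge\beta_\lambda(\mathcal B)L(T)-C$ for all $T\ge3$, $s$ and $N$.*

*Proof of Lemma 4.* For large $t$, let $k=\lceil L(t)\rceil$ and $t^-=\lfloor2^{-k^2}\sqrt t\rfloor$. Note that $t^-\to\infty$.

*Step 1.* We show that for every $B\in\mathcal B$, every budget $y$ and every policy on horizon $t$,
$$
\Pr[S_1,\dots,S_{t-t^-+1}\notin B]\le Ce^{-\delta k}+\mathbb EY/t^-.\tag{6}
$$
Let $f=\alpha+\theta\cdot d$, and let $Q$ be the set of free pairs outside $B$. On a component outside $B$, the function $f$ has mean zero under every stationary distribution on its free pairs. One such distribution charges all of those pairs. So $f$ annihilates every signed solution of the flow-balance equations on them. By linear algebra, there is a $w$ with $f=w-Pw$ on $Q$.

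Let $\xi_i=w(S_{i+1})-Pw(\omega_i)$ if $\omega_i\in Q$. Otherwise let $\xi_i$ be an independent fair sign. The martingale $M_n=\sum_{i\le n}\xi_i$ satisfies
$$
\Big|\sum_{i\le n}f(\omega_i)-M_n\Big|\le C\big(1+\#\{i\le n:\omega_i\notin Q\}\big).\tag{7}
$$

The conditional variance $v$ of its increments equals $v_w$ on $Q$ and $1$ elsewhere. A mode supported on $Q$ has $\mu v=\theta^\top\Sigma(\mu)\theta>0$. Any other mode has $\mu v>0$ as well. By duality, an increment of $M$ over $n$ periods has conditional second moment at least $\delta n-C$. Its conditional fourth moment is at most $Cn^2$. The Paley–Zygmund inequality gives, for large $n$ and any $x$ known at time $a$,
$$
\Pr\big[\,|x-(M_{a+n}-M_a)|\ge\delta\sqrt n\ \big|\ \text{past up to }a\big]\ge\delta.
$$

Let $X(u)=\alpha t+\theta\cdot y-M_{t-u}$, and let $u_i=\lfloor4^{-ki}t\rfloor$ for $0\le i\le k$. Then $u_k\ge t^-$. For each $i\ge1$, the event $|X(u_i)|\ge\delta\sqrt{u_{i-1}}$ has probability at least $\delta$, given the history when $u_{i-1}$ periods remain. So one of these events occurs, except with probability $(1-\delta)^k$.

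Condition on the first one that occurs. By Chebyshev's inequality, $|X(t^-)-X(u_i)|\le\frac\delta2\sqrt{u_{i-1}}$, except with probability $Cu_i/u_{i-1}\le C4^{-k}$. Since $\sqrt{u_{k-1}}\ge2^{k-1}t^-$, we obtain
$$
\Pr\big[\,|X(t^-)|<\delta2^kt^-\big]\le Ce^{-\delta k}.\tag{8}
$$

Now suppose that the trajectory misses $B$ during these periods. Every pair outside $Q$ that it uses then has positive reduced cost, so there are at most $CY$ of them. Also,
$$
\alpha t+\theta\cdot y-\sum_{i\le t-t^-}f(\omega_i)=\alpha t^-+\theta\cdot(y-D_{t-t^-})=O\big(t^-+|y-D_t|\big),
$$
and $|y-D_t|\le CY$. By (7), $|X(t^-)|\le C(t^-+Y)$. For large $k$, either the event in (8) occurs or $Y\ge t^-$. Markov's inequality proves (6).

*Step 2.* Choose $t_*$ so that (6) holds and $t^-\ge3$ for all $t\ge t_*$. Iterate $t\mapsto t^-$ from $T$ until the value is below $t_*$. Label the values in increasing order, $t_0<\dots<t_n=T$.

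We have $\ln t_j\ge2\ln t_{j-1}$, and hence $\ln t_j\ge2^j$. The integers $k_j=\lceil L(t_j)\rceil\ge j$ are distinct, and
$$
L(t_j)-L(t_{j-1})\le1+Ck_j^22^{-k_j}.
$$
Summing gives $n\ge L(T)-C$.

We prove by induction that $\mathcal E_\lambda(t_j,s,y)\ge\Gamma_j(s)-b_j$ for all $s$ and $y$, where
$$
b_0=0,\qquad b_j=b_{j-1}+C\big(e^{-\delta j}+j/t_{j-1}\big).
$$
We may assume that $\mathcal E_\lambda(t_j,s,y)\le\Gamma_j(s)\le Cj$, since otherwise there is nothing to prove. Follow a policy attaining $\mathcal E_\lambda(t_j,s,y)$ for $t_j-t_{j-1}$ periods, and let $S'$ be the state reached. If every set has been met, make $j-1$ optimal tours from $S'$. Otherwise make $j$. This completes at least $j$ tours. Since $\Gamma_j\le\Gamma_{j-1}+C$,
$$
\Gamma_j(s)\le\mathbb E\Big[\sum_{i\le t_j-t_{j-1}}r_\lambda(\omega_i)+\Gamma_{j-1}(S')\Big]+C\Pr[\text{some set is missed}].
$$
By the induction hypothesis, the expectation is at most $\mathcal E_\lambda(t_j,s,y)+b_{j-1}$. By (6), the last term is at most $b_j-b_{j-1}$. This completes the induction. The sequence $b_j$ is bounded, so Lemma 2 gives the result. ∎

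*Proof of Theorem 2.* Let $\varrho_1,\dots,\varrho_q$ be all the rates of the modes of $\mathcal M_\lambda$. By compactness, there is an $\eta>0$ such that each point of $\mathcal K$ is a mixture of these rates with all weights at least $\eta$. The corresponding mixture of modes shows that $F_T=\ell_\lambda$. Hence $\Delta_T=\mathcal E_\lambda+O(1)$ by Lemma 1. Lemmas 2 and 3 give (a).

In (b), the $m+1$ rates are affinely independent, so the sets $B(\varrho_i)$ are exactly the components. Lemma 3 gives the upper bound. Given a component $B$, pick an optimal mode in it. Take the affine function $\alpha+\theta\cdot\varrho$ that equals one at the rate of this mode and zero at the other $m$ rates. Then $\theta\ne0$, so Lemma 4 gives the matching lower bound. Lemma 2 determines when the coefficient is positive.

Adding the hard constraint preserves the lower bound. For the upper bound, use actions with $d=0$ once the sweeps stop, or once the next action would break a budget. By (5), a successful sweep ends with $y'\ge0$. It therefore never breaks a budget, and the proof of Lemma 3 is unchanged. ∎

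### 3.3 Trigger Policy for Scenario A

At a critical rate, a policy can influence both the drift and the variance of its consumption. The next lemma shows that this gains at most a constant over running a least-variance mode.

**Lemma 5.** *Fix functions $w,\psi$ on states, functions $b,R$ on pairs with $|b|\le R$, and constants $\sigma,K\ge0$. For $x\in\mathbb R$, let $x_n=x+\sum_{i\le n}b(\omega_i)+M_n[w]$. The following hold uniformly in $n$ and $x$.*

*(a) If $v_w+KR+P\psi-\psi\ge\sigma^2$ on all pairs, then every policy satisfies*
$$
\mathbb E\Big[\sum_{i\le n}R(\omega_i)+|x_n|\Big]\ge\mathbb E|x+\sigma\sqrt nZ|-C.
$$

*(b) If $b=R=0$ and a policy uses only pairs with $v_w+P\psi-\psi=\sigma^2$, then $\mathbb E|x_n|\le\mathbb E|x+\sigma\sqrt nZ|+C$.*

*Proof of Lemma 5.* If $\sigma=0$, then (a) follows from Jensen's inequality, and (b) follows from $\mathbb EM_n[w]^2\le C$.

Let $\sigma>0$. Let $\phi$ and $\Phi$ be the normal density and distribution function. Put $z=x/(\sigma\sqrt t)$ and $G(t,x)=\mathbb E|x+\sigma\sqrt tZ|$. For a constant $A$ to be chosen, define
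$$
U=G-A(z^2+3)\phi(z),\qquad W(t,x,s)=U(t,x)+\tfrac12U_{xx}(t,x)\psi(s).
$$
Differentiation gives $G_x=2\Phi(z)-1$, $G_{xx}=2\phi(z)/(\sigma\sqrt t)$, and
$$
\tfrac{\sigma^2}2U_{xx}-U_t=\frac{A(3z^2+1)\phi(z)}{2t}.
$$
Consider one step from $(t,x,s)$ to $(t-1,x',s')$, where $t$ is the remaining time. Let
$$
I=R+\mathbb EW(t-1,x',s')-W(t,x,s).
$$

First suppose that $|z|\le\ln t$. The step $x'-x$ is bounded, with mean $b$ and second moment $v_w+b^2$. Taylor's formula gives
$$
I=R+U_xb+\tfrac12U_{xx}\big(v_w+b^2+P\psi-\psi-\sigma^2\big)+\frac{A(3z^2+1)\phi(z)}{2t}+\mathrm{rem}.\tag{9}
$$
The remainder is bounded by a constant times the largest of $|U_{xxx}|$, $|U_{tx}|$, $|U_{tt}|$ and $|U_{txx}|$ over the step. Over the step, $z$ changes by $O(t^{-1/2})$, so $\phi(z)$ changes by a factor $1+o(1)$.

The terms $G_{xxx}$ and $G_{tx}$ are $O((1+|z|)\phi(z)/t)$. All other terms, including every term containing $A$, are bounded by $t^{-3/2}\phi(z)$ times a polynomial in $|z|$. Hence there is a $C_0$ independent of $A$ such that
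$$
|\mathrm{rem}|\le C_0(1+z^2)\phi(z)/t\qquad\text{for }t\ge t_*(A).
$$
In the same region, for large $t$, we have $0\le U_{xx}\le C\phi(z)/\sqrt t$. The bound $\Phi(-|z|)\ge\phi(z)/(1+|z|)$ then gives
$$
1-|U_x|\ge\phi(z)\Big(\frac2{1+\ln t}-\frac{C\ln^3t}{\sqrt t}\Big)\ge\tfrac K2U_{xx}.
$$
In case (a), the first three terms of (9) sum to at least $R(1-|U_x|-KU_{xx}/2)\ge0$. Taking $A=2C_0$ gives $I\ge0$. In case (b), those terms vanish, and $A=-2C_0$ gives $I\le0$.

Now suppose that $|z|>\ln t$. Then $W=|x|+O(t^{-2})$ at both ends of the step, and $x'$ has the sign of $x$. Thus $I=R\pm b+O(t^{-2})$.

Summing over $t_*<t\le n$ proves both parts. Indeed, $W(n,x,s)=G(n,x)+O(1)$ and $W(t_*,x,s)=|x|+O(1)$, and the last $t_*$ steps have a bounded effect. ∎

*Proof of Theorem 1.* We write $\ell_i,r_i,h_i$ for the objects at price $\lambda_i$. We use the identity $\max\{a,a'\}=\frac12(a+a'+|a-a'|)$ throughout.

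*Lower bound.* Let $t=\lceil\sqrt T\rceil$ and $n=T-t$. For all $i$, $s$ and $y$,
$$
V_t(s,y)\ge\ell_i(t,y)+\beta_i^-L(T)-C.\tag{10}
$$
If $\lambda_i$ is not rigid, this follows from Lemma 1. If it is rigid, the optimal modes outside $\bigcup_{b\ne a}B(\varrho_b)$ have rate $\varrho_a$ and positive variance. So Lemma 4 applies with $\alpha=-\varrho_a$ and $\theta=1$, and $L(t)\ge L(T)-1$.

Fix $j$, and define $a_i$ by (3) with $\beta=\beta^-$. Apply (10) to the last $t$ periods and (4) to the first $n$. Every policy costs at least
$$
\mathbb E\max_{i\in\{j-1,j\}}\Big\{a_i+\sum_{l\le n}r_i(\omega_l)+M_n[h_i]\Big\}-C
=\frac{a_{j-1}+a_j}2+\frac12\mathbb E\Big[\sum_{l\le n}R(\omega_l)+|x_n|\Big]-C.
$$
Here $R=r_j+r_{j-1}$, $b=r_j-r_{j-1}$, $w=h_j-h_{j-1}$ and $x=a_j-a_{j-1}$.

We check the hypothesis of Lemma 5(a). A mode with $\mu R=0$ is optimal at both prices, and hence between them. On its support, (2) gives $\Lambda_j(d-\rho_j)=w-Pw$. Therefore $\mu v_w=\Lambda_j^2\Sigma(\mu)\ge\Lambda_j^2\sigma_j^2$. The finitely many other modes have $\mu R>0$. So for large $K$, every mode satisfies $\mu(v_w+KR)\ge\Lambda_j^2\sigma_j^2$, and duality supplies $\psi$.

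Apply Lemma 5(a) with $\sigma=\Lambda_j\sigma_j$. Since $\sqrt T-\sqrt n=O(1)$, the cost is at least the $j$th term of (3), minus a constant.

*Upper bound.* Now define $a_i$ with $\beta=\beta^+$. Started from $t\le T$ and $y=\tau_it$, finishing rule $i$ costs at most
$$
\ell_i(t,y)+\beta_i^+L(T)+C.\tag{11}
$$
By Lemma 1, it suffices to bound its expected excess. Running a mode of $\mathcal M_{\lambda_i}$ has bounded expected reduced cost. There are three cases.

- For $i=0$ we have $D_t\le y$, and for $i=J$ we have $D_t\ge y$. In both cases $p_{\lambda_i}(D_t-y)=0$.
- For a mode of zero variance, $\mathbb E|D_t-y|\le C$ by the Poisson equation, because $v_w$ vanishes on its recurrent class.
- Otherwise Lemma 3 applies. If $\lambda_i$ is not rigid, some component contains two rates, and the chosen tour cost is zero.

The penalty is Lipschitz, so the same rule satisfies (11) whenever $|y-\tau_it|\le C$. The first case also handles $N/T\notin[\tau_J,\tau_0]$, because $\mathcal G_T\ge\max_ia_i$.

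In the remaining case, the policy runs $\mu_j$ until a stopping time $\nu\le T$. It overshoots the target reached by $O(1)$. For $i\in\{j-1,j\}$, solve the Poisson equation $c+\lambda_id-g(\lambda_i)=\tilde h_i-P\tilde h_i$ for this run. By (11), the policy costs at most
$$
\mathbb E\max_{i\in\{j-1,j\}}\{a_i+M_\nu[\tilde h_i]\}+C\ \le\ \mathbb E\max_{i\in\{j-1,j\}}\{a_i+M_T[\tilde h_i]\}+C.
$$
On the right, $\mu_j$ is run for all $T$ periods. The inequality holds because a maximum of martingales is a submartingale.

Let $w=\tilde h_j-\tilde h_{j-1}$. Then $w-Pw=\Lambda_j(d-\rho_j)$ on the pairs used, so $\mu_jv_w=\Lambda_j^2\sigma_j^2$. The Poisson equation for $v_w$ supplies $\psi$. Lemma 5(b) bounds the right side by the $j$th term of (3), plus a constant. ∎

*Proof of Corollary 1.* We have $\ell_j-\ell_{j-1}=\Lambda_j(\rho_j-\rho)T$. If $\rho\ne\rho_j$, the $j$th term of (3) is therefore $\max\{a_{j-1},a_j\}+O(1)$.

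If $\rho$ is not critical, one index $i$ maximizes $\ell_i$ by a margin of order $T$. Then $\mathcal G_T=F_T+\beta_iL(T)+O(1)$.

If $\rho=\rho_j$, then $\ell_{j-1}=\ell_j=F_T$. When $\sigma_j=0$, neither price is rigid, and $\mathcal G_T=F_T+O(1)$. When $\sigma_j>0$, the $j$th term dominates, and we use
$$
\mathbb E|x+\sigma\sqrt TZ|=\sigma\sqrt{2T/\pi}+O(x^2/\sqrt T)
$$
with $x=O(L(T))$. Theorem 1 and Lemma 1 complete the proof. ∎

### 3.4 Construction for Scenario C

Instance $k$ has sites $0,\dots,k$ on a path, where edge $i$ joins sites $i-1$ and $i$. Its resources are $y_0,\dots,y_k$ and $z_1,\dots,z_{k-1}$. We use the same letters for the remaining budgets. In the table, $\xi$ is a fresh fair sign.

| Move | Consumption | Toll |
|---|---|---|
| Loop at site $0$ | $1$ of $y_0$ and $\xi$ of $y_1$ | $0$ |
| Loop at site $i\ge1$ | $1$ of $y_i$ and $\xi$ of $y_0$ | $0$ |
| Cross edge $i<k$ | $1$ of $z_i$ and $\xi$ of $y_{i+1}$ | $0$ |
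| Cross edge $k$ | none | $1$ |
| Idle at site $0$ | none | $0$ |

Each move takes two periods, which share its toll equally. The first draws $\xi$ and enters an auxiliary state. The second is forced and incurs the consumption.

Let $c=\text{toll}-\mathbf 1\cdot d$, $\gamma=2\cdot\mathbf 1$ and $\lambda=\mathbf 1$. The reduced cost is then the toll. The optimal modes are the loops, the shuttles across edges $i<k$, and idling. Their rates are the $2k$ halved unit vectors and zero, so $\lambda$ is nondegenerate.

*Proof of Theorem 3.* Let $\rho=\rho_0\mathbf 1$ with $\rho_0>0$ small. At a cost of $O(1)$, we round the budgets to integers and start at site $0$. By Lemma 1, $\Delta_T$ is, up to $O(1)$, the least expected value of
$$
\#\{\text{crossings of edge }k\}+\|\text{final remaining budget}\|_1.
$$

We use one fact about the hierarchy. Suppose that $H$ lies between two positive powers of $f_{k-1}$. Then $H\circ H\le f_{k-1}$ and $f_{k-1}\circ f_{k-1}\le H$ for large arguments. Since $f_{k-1}$ is nondecreasing, $H^*=\Theta(f_k)$. Similarly, if $H$ lies between two powers of $t$ with exponents in $(0,1)$, then $H^*=\Theta(f_1)$.

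*Lower bound.* The *size* of a position is the largest absolute value of a remaining budget. It changes by at most one per move. Let $E_1(t)=\lfloor t^{1/3}\rfloor$ and $E_k(t)=\lfloor f_{k-1}(t)^{1/4}\rfloor$. We prove two claims for instance $k$, started at any site from size $t$. The limits are as $t\to\infty$, uniformly over policies and positions.

- $(\mathrm P_k)$ The probability of reaching size $E_k(t)$ without crossing edge $k$ tends to zero.
- $(\mathrm Q_k)$ There is a $\delta>0$ with the following property. If $u\to\infty$ and $u\le\delta f_k(t)$, the probability of reaching size at most $u$ with fewer than $\delta f_k(t)$ crossings of edge $k$ tends to zero.

First, $(\mathrm P_k)$ implies $(\mathrm Q_k)$. Cut the trajectory at the first times the size equals $t,E_k(t),E_k(E_k(t)),\dots$. Reaching size $u$ completes $n$ windows, where $n\ge E_k^*(t)-u-2\ge2\delta f_k(t)$ for small $\delta$. Each starts from size at least $u$, so it is completed without a crossing with probability $o(1)$. By Markov's inequality, the probability that this happens in at least half of the $n$ windows is $o(1)$.

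Next we prove $(\mathrm P_k)$, assuming $(\mathrm Q_{k-1})$ if $k\ge2$. Put $u=E_k(t)$. Sample in advance the successive signs of each loop and each edge.

Suppose that the start is at site $k$, or that $k=1$. Only one loop is available, say at site $i$. To reach size $u$, the number of loops must be at least $t-u$ and within $u$ of the initial $y_i$. So $y_i\ge t-2u$, and the sum of the first $y_i$ signs must lie within $2u$ of a fixed number. This has probability $O(u/\sqrt t)=o(1)$.

Suppose instead that $k\ge2$ and the start is below site $k$. Only crossings of edge $k-1$ change $z_{k-1}$ and $y_k$. Their number must be within $u$ of the initial $z_{k-1}$. There are two cases.

- If $z_{k-1}\ge u^3$, the sum of the first $z_{k-1}$ signs must lie within $2u$ of a fixed number. This has probability $O(u^{-1/2})$.
- If $z_{k-1}<u^3$, success allows at most $2u^3$ crossings. It also requires the initial $|z_{k-1}|$ and $|y_k|$ to be at most $3u^3<t$. The other resources form instance $k-1$ and thus have size $t$. They must reach size at most $u$ with $2u^3=o(f_{k-1}(t))$ crossings of edge $k-1$. By $(\mathrm Q_{k-1})$, this has probability $o(1)$.

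This proves both claims. Apply $(\mathrm Q_k)$ with $t=\lfloor\rho_0T\rfloor$ and $u=\delta f_k(t)$ to obtain $\Delta_T=\Omega(f_k(T))$.

*Upper bound.* We construct a procedure $\mathrm{Reduce}_k(t,u)$ for $u_0\le u\le t/4$, where $u_0$ is a large constant. It starts at site $0$ with all budgets of instance $k$ within $t/(k+1)$ of $t$. Unless it fails, it ends at site $0$ with all of them within $O(u^{0.9})$ of $u$. It makes $O(t)$ moves and crosses edge $k$ at most $Cf_k(t)$ times.

Let $H_1(v)=v^{2/3}$ and $H_k(v)=f_{k-1}(v)^2$. The procedure is a sequence of *rounds*, each from a scale $v$ to a scale $v'$ with $H_k(v)\le v'\le v/4$. A *run* repeats one loop or shuttle until its own resource is within $2$ of $v'$. A run has at most $2v$ moves. It *fails* if its signs sum to more than $v^{0.6}$ in absolute value, which has probability at most $2e^{-v^{0.2}/4}$.

For $k=1$, a round runs loop $0$, runs loop $1$, and returns to site $0$. The final error is $O(v^{0.6})=O(v'^{0.9})$. For $k\ge2$, a round has three steps:

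1. Run the shuttle on edge $k-1$.
2. Run loop $k$, and walk back to site $0$.
3. Call $\mathrm{Reduce}_{k-1}(v,v')$.

The first two steps change the budgets of instance $k-1$ by $O(v^{0.6})$, so the call is admissible. The call crosses edge $k-1$ at most $Cf_{k-1}(v)\le C\sqrt{v'}$ times. Hence $z_{k-1}$ and $y_k$ stay within $O(\sqrt{v'})$ of $v'$.

To choose the scales, iterate $H_k$ as long as the result is at least $4u$. From the last value $v$, go directly to $u$ if $v<16u$, and through $4u$ otherwise. There are at most $H_k^*(t)+2=O(f_k(t))$ rounds, and each crosses edge $k$ twice. The scales decrease geometrically, so there are $O(t)$ moves.

The policy applies $\mathrm{Reduce}_k(\lfloor\rho_0T\rfloor,u_0)$, which fits in the horizon if $\rho_0$ is small. After completion or a failure, it goes to site $0$ and idles. When a run at scale $v$ fails, all budgets are $O(v)$, because those of the enclosing calls are already near targets below $v$. At each of the $k$ levels the scales decrease geometrically. The expected costs $Cve^{-v^{0.2}/4}$ of failure therefore have a bounded sum. Thus $\Delta_T=O(f_k(T))$. ∎

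## 4. Shutoffs and Critical Peak Pricing

Let the weather be an irreducible finite Markov chain. The state $(x,u)$ records the weather and the current configuration, and the action is the next configuration $u'$. The cost is $c_0(x,u')+\kappa(u,u')$, where $\kappa$ is the switching cost. The consumption is $d(x,u')$. This MDP is communicating.

The *binary model* has $u'\in\{0,1\}$ and $d=u'$, with $\kappa(0,1)=s_1\ge0$, $\kappa(1,0)=s_2\ge0$ and $\kappa(u,u)=0$. With time-homogeneous data, it contains the first PSPS scenario of Lesage-Landry et al. (2022), up to a bounded terminal cost. Their CPP model is the case $s_1=s_2=0$.

**Proposition 1.** *(a) Suppose that $d(x,0)=0$ and that $d(x,u')$ is a positive integer for $u'\ne0$. Let $N\ge0$ be an integer, and let $\gamma\ge4\max|c|$. Then any policy can be truncated to satisfy $D_T\le N$ without increasing its cost in (1). Hence $V_T$ is also the optimal cost under the hard budget.*

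*(b) In the binary model, no price is rigid. For $\gamma$ as in (a), the hard-budget optimum is therefore $\mathcal G_T(N;0)+O(1)$. The truncated trigger policy is optimal up to a constant, uniformly in $T$ and $N$.*

*Proof of Proposition 1.* (a) Use configuration $0$ from the first day on which the policy would exceed the budget. The weather is unaffected. At most $(D_T-N)^+$ decisions change. Each affects the costs of at most two periods, by at most $4\max|c|$ in total.

(b) Suppose that a price is rigid. It then has at least two components. If $s_1=s_2=0$, we take the weather alone as the state. There is then only one component, a contradiction.

Otherwise, irreducibility implies that each component contains a state above every weather $x$. So there are exactly two, of the form $\{(x,\chi(x))\}$ and $\{(x,1-\chi(x))\}$. If $\chi$ is constant, their modes have zero variance, a contradiction.

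If $\chi$ is not constant, take an optimal mode in each component. The two take opposite actions in every weather. Their average therefore has the same joint law of weather and action as the average of "never shut off" and "always shut off." It also pays switching costs with positive frequency, so it is not optimal. This is again a contradiction. The remaining claims follow from (a) and Theorem 1. ∎

For this model, Corollary 1 confirms the per-day equivalence claimed by Lesage-Landry et al. (2022) and gives its exact rate.

Their Lemma 1 asserts more: that a large penalty is exactly equivalent to the constraint $\mathbb ED_T\le N$. This fails for policies that adapt to the weather. Take $N=\lfloor\rho_jT\rfloor$ with $\sigma_j>0$. Run $\mu_j$, but with probability $O(1/T)$ never shut off instead. This meets the expected constraint at cost $F_T+O(1)$. Every large penalty gives the hard-budget optimum, which is $F_T+\Theta(\sqrt T)$.

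## 5. Worked Examples

### 5.1 Shutoffs of Several Depths

Let the weather $x=\pm1$ be i.i.d. and fair, and let $u\in\{0,1,2,3\}$ be the depth of the shutoff. The budget limits unserved energy, $d=u'(2+x)$. The cost is $10\cdot\mathbb 1\{u'\ne u\}-b_{u'}$, where $b=(0,6,10,12)$ is the avoided risk. We take $\gamma=48$, so integer budgets are hard by Proposition 1.

For $0\le\lambda\le3$, the choices $g(\lambda)=\min_u(2\lambda u-b_u)$ and $h_\lambda(x,u)=\lambda ux$ give
$$
r_\lambda=10\cdot\mathbb 1\{u'\ne u\}+\lambda(u'-u)x+\big(2\lambda u'-b_{u'}-g(\lambda)\big).
$$
This is nonnegative, and it vanishes exactly when an optimal depth is held. For $\lambda\ge3$ we have $g(\lambda)=0$.

The kinks are $1,2,3$. The critical rates are $6,4,2,0$, with $\sigma_j=3,2,1,0$. The first two kinks are rigid. At each of them, the cheapest passage waits for favorable weather and switches directly, at reduced cost $10-\lambda$. So $\beta_1=9$ and $\beta_2=8$, and Corollary 1 gives the following table.

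| Budget rate | $\Delta_T$, up to $O(1)$ |
|---|---|
| $0\le\rho<2$ or $\rho>6$ | $0$ |
| $\rho=2$ | $\sqrt{T/2\pi}+4L(T)$ |
| $2<\rho<4$ | $8L(T)$ |
| $\rho=4$ | $2\sqrt{T/2\pi}+8.5L(T)$ |
| $4<\rho<6$ | $9L(T)$ |
| $\rho=6$ | $3\sqrt{T/2\pi}+4.5L(T)$ |

### 5.2 Several Areas

Let $\kappa$ be a metric on configurations $0,\dots,m$. Let $e_0=0$, and let $e_1,\dots,e_m$ be the unit vectors. The weather is i.i.d. uniform on $\{e_0,\dots,e_m\}$. Put $d=x+e_{u'}$, $c=\kappa(u,u')-\mathbf 1\cdot d$ and $\gamma=2\cdot\mathbf 1$.

At $\lambda=\mathbf 1$, the reduced cost is $\kappa$. The optimal modes hold one configuration each, and they have affinely independent rates and nonsingular covariance. Every tour costs at least the length of a shortest Hamiltonian path. Traversing that path back and forth attains this cost per tour. By Theorem 2, at every interior budget rate,
$$
\Delta_T=(\text{length of a shortest Hamiltonian path})\cdot\log_2\ln T+O(1).
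$$
Computing the coefficient is therefore NP-hard when $m$ is part of the input.

The $\log\log T$ term is stable under small perturbations of $c$, $d$ and the positive entries of $P$. The modes keep their supports and vary continuously. Affine independence gives a nearby price at which the same $m+1$ modes tie, while all others remain suboptimal. Theorem 2(b) then still applies with a positive coefficient.

## 6. Conclusion

We determined the price of charging for a budget along the realized trajectory in a finite communicating MDP. With one budget, it consists of a Gaussian term near the critical rates and the cost of about $\log_2\ln T$ tours of the optimal components. With several nondegenerate budgets and nonsingular noise, the tours are those of a traveling salesman. With singular noise, every level of the inverse Ackermann hierarchy from $\log^*$ onward can appear.

The constants depend on the model and were not optimized. Over one fire season they may be comparable to the doubly logarithmic term. Three questions remain open: the exact coefficient when three rates tie at a rigid price, a full classification for several budgets with singular noise, and the extension to time-varying weather.
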